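# Bicriteria approximation scheme for hidden Markov models

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an arbitrary sequence $y$ of $n$ letters from a finite alphabet, we seek a hidden Markov model (HMM) $P$ with small loss $\ell(y,P):=-\log P(y)$. For $k\ge1$ and $\varepsilon\in(0,1]$, we give a deterministic algorithm that runs in $O(n\log n)+(2k)^{O(1/\varepsilon)}$ time. It returns an HMM with $(2k)^{O(1/\varepsilon)}$ states whose loss on $y$ is at most $1+\varepsilon$ times that of the best $k$-state HMM. There is no additive error, and the bound on the number of states depends on neither $n$ nor the alphabet. Assuming the hardness of sparse noisy parity, the exponent $1/\varepsilon$ is optimal, up to a constant factor, among polynomial-time algorithms. For the $k$-state HMMs whose probabilities are all at least $2^{-B}$, we also construct an $\varepsilon$-coreset. It is a weighted set of substrings whose size is polynomial in $k$, $B$, $1/\varepsilon$, $\log n$ and the alphabet size.

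## 1 Background

The paper *Coreset for rational functions* (CRF) starts from the goal of fitting stochastic models, HMMs first among them, efficiently and with provable approximation guarantees. It treats a simplified problem, in which a rational function is fitted to a signal, and leaves HMMs to future work. Here we treat the HMM problem itself, for signals over a finite alphabet.

### 1.1 Hidden Markov models

A *model* over a finite alphabet $\Sigma$ is a function $P:\Sigma^*\to[0,1]$ that equals $1$ on the empty word and satisfies $P(u)=\sum_{\sigma\in\Sigma}P(u\sigma)$. Thus $P(u)$ is the probability that the output starts with $u$. Logarithms are in base 2.

**Definition 1.** An *HMM with $k$ states* is a Markov chain on $k$ states, with an initial distribution, in which each visited state emits one letter from its own distribution on $\Sigma$. A model is *rational of degree $k$* if there are $\alpha,\beta\in\mathbb R^k$ and matrices $A_\sigma\in\mathbb R^{k\times k}$ such that, for every word $v=v_1\cdots v_m$,
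$$P(v)=\alpha^TA_v\beta,\qquad A_v:=A_{v_1}\cdots A_{v_m}.$$

**From HMMs to rational functions.** A $k$-state HMM is rational of degree $k$. Let $\alpha$ be the initial distribution and $\beta$ the all-ones vector, and let $A_\sigma(s,s')$ be the probability that state $s$ emits $\sigma$ and then moves to $s'$. In general the matrices may have negative entries, and rational models are also called low-rank or observable operator models. For fixed words $x,\xi,e$, the sequence $a\mapsto P(x\xi^ae)$ is an auto-regression of degree $k$ in the sense of CRF, so its generating function is rational.

**Problem 1** (HMM fitting). Given $y\in\Sigma^n$ and $k\ge1$, find an HMM whose loss $\ell(y,P):=-\log P(y)$ is close to
$$\mathrm{OPT}_k(y):=\min\{\ell(y,P): P\text{ is an HMM with at most }k\text{ states}\}.$$

As in CRF, the input is arbitrary and the error is multiplicative. An additive error of $\varepsilon n$ would say nothing about the signals that an HMM fits best, such as those that are periodic apart from rare events. We obtain a factor of $1+\varepsilon$ by allowing $(2k)^{O(1/\varepsilon)}$ states (Theorem 1). Under a sparse noisy parity assumption, polynomial-time algorithms need $k^{\Omega(1/\varepsilon)}$ states (Theorem 2).

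### 1.2 Coresets

A coreset for a family of models is a small weighted set of substrings of $y$ whose weighted loss approximates $\ell(y,P)$, up to a factor of $1\pm\varepsilon$, for every $P$ in the family.

**Coreset for HMMs.** If zero probabilities are allowed, then any data structure with this guarantee needs $2^{\Omega(k)}$ bits; see Claim 1. We therefore require all probabilities of the query to be at least $2^{-B}$, and obtain a coreset of polynomial size (Theorem 3).

**Why this family?** Mixing every distribution of an HMM with the uniform one, with weight $\varepsilon/(4n)$, multiplies $P(y)$ by at least $(1-\varepsilon/(4n))^{2n}\ge2^{-\varepsilon}$. Hence, for $B=\log(4nk|\Sigma|/\varepsilon)$, the restriction increases $\mathrm{OPT}_k(y)$ by at most $\varepsilon$ bits.

### 1.3 Related work

**Fitting and learning HMMs.** The Baum–Welch algorithm is a local search. Maximum likelihood for probabilistic automata is hard in the worst case (Abe & Warmuth, 1992). Spectral algorithms assume that the data is sampled from a well-conditioned HMM, or from a distribution very close to one (Hsu et al., 2012). Liu & Moitra (2025) learn general low-rank models, using conditional queries to the source.

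**Additive guarantees.** Lempel–Ziv coding competes with every fixed finite-state source on every string, up to an additive $O(n\log\log n/\log n)$ term (Plotnik et al., 1992). Sharan et al. (2018) predict the output of a $k$-state HMM with expected excess loss $\varepsilon$ per letter, using a Markov model of size $|\Sigma|^{O(\log k/\varepsilon)}$. Since $\mathrm{OPT}_k(y)\le n\log|\Sigma|$, Theorem 1 implies the same trade-off for the training loss on every string.

**Multiplicative guarantees.** Kosaraju & Manzini (1999) and Manzini (2001) prove constant-factor compression bounds for low-entropy strings. Their benchmarks have no hidden states. The closest result to ours is by Rajaraman et al. (2024). For a fully observed Markov source whose transition probabilities are all at least $\delta$, they show that independent tokens from a learned dictionary of size $(1/\delta)^{O(1/\varepsilon)}$ achieve $1+\varepsilon$ times the optimal asymptotic cross-entropy. Theorem 1 allows hidden states and zero probabilities, and holds for every finite string. We are not aware of an earlier $(1+\varepsilon)$-approximation for Problem 1 whose time and model size are polynomial in $k$.

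**Hardness.** Kearns et al. (1994) and Mossel & Roch (2005) encode noisy parity in probabilistic automata and HMMs. Sharan et al. (2018) use planted constraint satisfaction problems for lower bounds on additive error. Theorem 2 adapts these encodings to multiplicative error.

### 1.4 Novelty

Forgetting the hidden state between phrases costs about $\log k$ bits per phrase. This is the idea of Ziv's inequality (Cover & Thomas, 2006, Chapter 13). It suggests using phrases that cost about $(\log k)/\varepsilon$ bits each, as in the codes of Tunstall (1967). There are two obstacles.

First, these phrases are defined by the unknown optimal model. We prove that the most frequent short substrings of $y$, with their periodic continuations, are a good substitute. Their parsing uses at most about four times as many phrases, simultaneously for all rational models of degree $k$.

Second, a cheap phrase may be as long as the input, so a small HMM cannot memorize it. Such phrases are eventually periodic, and only the number of repetitions must be modeled. This number ranges over $\log n$ scales, but we prove that an auto-regression of degree $k$ can exploit only $O(k\log 2k)$ of them. This makes the number of states independent of $n$.

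## 2 Approximation and coreset for HMM fitting

### 2.1 Definitions

We write $[m]=\{1,\dots,m\}$ and $\kappa:=2k$. Substrings are contiguous, and their occurrences may overlap. An integer $p\ge1$ is a *period* of $v$ if $v_i=v_{i+p}$ whenever both letters exist. A set of words is *prefix-free* if none of them is a proper prefix of another. Running times are for a word RAM in which a letter fits in one word.

**Definition 2** ($\varepsilon$-coreset). For $B\ge1$, let $\mathcal Q(k,B)$ be the set of $k$-state HMMs over $\Sigma$ whose initial, transition and emission probabilities are all at least $2^{-B}$. A multiset $C$ of substrings of $y$, with positive weights $\omega$, is an *$\varepsilon$-coreset* for $\mathcal Q(k,B)$ if every $P\in\mathcal Q(k,B)$ satisfies
$$\Big|\ell(y,P)-\sum_{v\in C}\omega(v)\,\ell(v,P)\Big|\le\varepsilon\,\ell(y,P).$$

### 2.2 Algorithms overview

**Algorithm 1: parsing.** We collect the most frequent short substrings of $y$ into a dictionary, and cut $y$ greedily into phrases. Each phrase is a possibly empty dictionary word, or a periodic continuation of one, followed by one more letter.

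**Algorithm 2: fitting.** The returned HMM emits independent phrases. It draws the type of a phrase from the empirical distribution. The number of repetitions in a long phrase comes from a small mixture of geometric distributions.

**Algorithm 3: coreset construction.** We group consecutive phrases into blocks and sample the blocks by their sensitivities. This algorithm appears in Section E.

### 2.3 Algorithms

**Algorithm 1:** PARSE$(y,\tau)$; see Lemma 4.

*Input:* a word $y$ and an integer $\tau\ge2$.
*Output:* phrases $w_1,\dots,w_z$ and a possibly empty remainder $r$, with $y=w_1\cdots w_zr$.

1. Set $L:=2\tau$ and $M:=L\tau(L^2+1)$.
2. Let $\mathcal D$ be the $M$ most frequent nonempty substrings of $y$ of length at most $L$, breaking ties in favor of shorter words. If there are fewer than $M$, take them all.
3. Call a word $v$ *known* if (a) all its nonempty substrings of length at most $L$ are in $\mathcal D$, and (b) $|v|\le L$ or $v$ has a period at most $\tau$.
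4. While the remaining text is not known, remove its shortest prefix that is not known, and make it the next phrase.
5. Return the phrases and the remaining text $r$.

Substrings of known words are known. Every phrase has the form $v\sigma$, where $v$ is known and $\sigma\in\Sigma$. It is *long* if $|v|\ge L+\tau$, and *short* otherwise. The following lemma is proved in Section B.

**Lemma 1.** *Let $v$ be known, with $|v|>L$. Let $x$ be its first $L$ letters, called its head. Let $p$ be the least period of $x$, and $\xi_x$ the last $p$ letters of $x$. Then $p\le\tau$, and $v=x\xi_x^au$ for a unique $a\ge0$ and proper prefix $u$ of $\xi_x$. If $v\sigma$ is a long phrase, then $a\ge1$ and $u\sigma$ is not a prefix of $\xi_x$.*

The *type* of a short phrase $v\sigma$ is $(v,\sigma)$. The type of a long phrase $x\xi_x^au\sigma$ is $(x,u,\sigma)$, and $a$ is its *exponent*. Deleting $\sigma$ from a type gives its *stem*. For integers $h,a\ge1$, put
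$$\chi(h,a):=h+2\cdot2^{\lceil\log a\rceil}\cdot2^{-h}.$$

**Algorithm 2:** FIT$(y,k,\varepsilon)$; see Theorem 1.

*Input:* $y\in\Sigma^n$, an integer $k\ge1$, and $\varepsilon\in(0,1]$.
*Output:* an HMM $\hat P$.

1. Set $R:=(k+1)\lceil\log(16k^2)\rceil$, $T:=(320\kappa^2R)^{\lceil6/\varepsilon\rceil}$, $\tau:=\kappa T$ and $L:=2\tau$.
2. If $y=v'v''$, where $|v'|\le L$ and $v''$ has a period at most $\tau$, return a path followed by a cycle that emits $y$ with probability 1.
3. Compute $(w_1,\dots,w_z,r):=$ PARSE$(y,\tau)$. Let $\hat f$ be the empirical distribution of the types of the $z$ phrases.
4. For every head $x$ of a long phrase, choose a nonempty set $H_x\subseteq[\lceil\log n\rceil]$ of size at most $R$ that minimizes $\sum\min_{h\in H_x}\chi(h,a)$. The sum is over the long phrases with head $x$, and $a$ is the exponent of the phrase.
5. Return the HMM that repeats the following round independently.
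   - With probability $1/2$, enter a path followed by a cycle that emits $r$ with probability 1, and stay there.
   - Otherwise, draw a stem from the marginal of $\hat f$. For a short stem $v$, emit $v$. For a long stem $(x,u)$, draw $h\in H_x$ uniformly and emit $x$. Then emit copies of $\xi_x$, stopping after each copy with probability $2^{-h}$, and emit $u$.
   - End the round by emitting $\sigma$ from $\hat f$ conditioned on the stem.

The following theorem is our main result. See Section D for its proof.

**Theorem 1.** *Let $y\in\Sigma^n$, $k\ge1$ and $\varepsilon\in(0,1]$. A call to* FIT$(y,k,\varepsilon)$ *takes $O(n\log n)+(2k)^{O(1/\varepsilon)}$ time. It returns an HMM $\hat P$ with $(2k)^{O(1/\varepsilon)}$ states such that*
$$\ell(y,\hat P)\le(1+\varepsilon)\,\ell(y,P)$$
*for every rational model $P$ of degree $k$. In particular, $\ell(y,\hat P)\le(1+\varepsilon)\,\mathrm{OPT}_k(y)$.*

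The matching lower bound uses the sparse learning parity with noise assumption, which is stated in Section F.

**Theorem 2.** *Under Assumption 1, there are constants $c_0,\varepsilon_0>0$ such that the following is impossible for every fixed $\varepsilon\in(0,\varepsilon_0)$: a randomized algorithm gets $y\in\{0,1\}^n$ and $k$, runs in time polynomial in $n$ and $k$, and with probability at least $2/3$ returns an HMM with at most $k^{c_0/\varepsilon}$ states and loss at most $(1+\varepsilon)\,\mathrm{OPT}_k(y)$.*

The same parsing yields the coreset. See Section E for the proof.

**Theorem 3.** *Let $y\in\Sigma^n$, $k,B\ge1$ and $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 returns an $\varepsilon$-coreset for $\mathcal Q(k,B)$ with at most*
$$\lambda\in O\big(k^7|\Sigma|B\,\varepsilon^{-2}\log(2kn/\delta)\big)$$
*substrings. It is stored in $O(\lambda B/\varepsilon)$ words and computed in $O(n\log n)+(2k)^{O(1)}\lambda B\varepsilon^{-1}\log(2n)$ time. A query is evaluated in $(2k)^{O(1)}\lambda B\varepsilon^{-1}\log(2n)$ arithmetic operations and logarithms.*

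## 3 Future work and conclusion

A $(1+\varepsilon)$-approximation for HMM fitting can be computed in near-linear time with polynomially many states, for every fixed $\varepsilon$. Under Assumption 1, the degree of this polynomial must grow like $1/\varepsilon$. The guarantee concerns the loss on the given sequence. The constants are large, and we ran no experiments. Two natural next steps are a constant factor with nearly $k$ states, and a scheme for real-valued signals in which each state emits from its own auto-regression.

## References

- *Coreset for rational functions* (CRF). Manuscript.
- N. Abe, M. Warmuth. On the computational complexity of approximating distributions by probabilistic automata. *Machine Learning*, 1992.
- M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
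- K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512, 2024.
- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd edition, 2006.
- U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.
- D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
- N. Fine, H. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS*, 1965.
- D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.
- M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.
- S. R. Kosaraju, G. Manzini. Compression of low entropy strings with Lempel–Ziv algorithms. *SIAM J. Comput.*, 1999.
- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
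- A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.
- G. Manzini. An analysis of the Burrows–Wheeler transform. *JACM*, 2001.
- M. Morse, G. Hedlund. Symbolic dynamics. *Amer. J. Math.*, 1938.
- E. Mossel, S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.
- J. Norris, Y. Peres, A. Zhai. Surprise probabilities in Markov chains. *SODA*, 2015.
- E. Plotnik, M. Weinberger, J. Ziv. Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel–Ziv algorithm. *IEEE Trans. Inf. Theory*, 1992.
- N. Rajaraman, J. Jiao, K. Ramchandran. Toward a theory of tokenization in LLMs. arXiv:2404.08335, 2024.
- V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.
- B. Tunstall. *Synthesis of noiseless compression codes*. PhD thesis, Georgia Institute of Technology, 1967.

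# Appendix

## A Properties of rational models

In Sections A–D, fix a rational model $P$ of degree $k$ with $P(y)>0$. Theorem 1 is trivial for the other models. For $P(u)>0$, write $P(v\mid u):=P(uv)/P(u)$, and define
$$\bar P(v):=\sup_{u:\,P(u)>0}P(v\mid u),\qquad c(v):=-\log\bar P(v)\in[0,\infty].$$
The chain rule gives $\bar P(vv')\le\bar P(v)\bar P(v')$, and taking $u$ empty gives $\bar P\ge P$. Hence
$$c(vv')\ge c(v)+c(v'),\qquad c(y)\le\ell(y,P)<\infty.\tag{1}$$
In particular, passing to a substring does not increase $c$.

The next lemma uses a barycentric spanner (Awerbuch & Kleinberg, 2008), a tool that Liu & Moitra (2025) also apply to low-rank models.

**Lemma 2.** *There is $\alpha'\in\mathbb R^k$ such that $G(v):=\alpha'^TA_v\beta$ satisfies $\bar P\le G\le\kappa\bar P$, and $\sum_{v\in U}G(v)\le\kappa$ for every prefix-free set $U$.*

*Proof.* Each function $P(\cdot\mid u)$ has the form $v\mapsto\alpha_u^TA_v\beta$. These functions therefore span a space of dimension $d\le k$. They form a bounded subset of it, since their values lie in $[0,1]$. Fix a basis, and choose $u_1,\dots,u_d$ such that the absolute determinant of $P(\cdot\mid u_1),\dots,P(\cdot\mid u_d)$ is at least half of its supremum. By Cramer's rule, every $P(\cdot\mid u)$ is a combination of these $d$ functions with coefficients in $[-2,2]$.

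Put $G:=2\sum_{j\le d}P(\cdot\mid u_j)$. Then $\bar P\le G\le2d\,\bar P$. The words of a prefix-free set define disjoint events, so each $P(\cdot\mid u_j)$ sums to at most 1 over it. ∎

Let $T\ge2$ be an integer and $\tau:=\kappa T$. Call a word $v$ *cheap* if $c(v)<\log T$. Substrings of cheap words are cheap. Part (ii) below is in the spirit of Morse & Hedlund (1938).

**Lemma 3.** *(i) A prefix-free set of cheap words has fewer than $\tau$ elements. In particular, there are fewer than $\tau$ cheap words of each length.*

*(ii) Every cheap word has the form $v'v''$, where $|v'|<\tau$ and $v''$ has a period smaller than $\tau$.*

*Proof.* A cheap word $v$ has $G(v)>1/T$, so (i) follows from Lemma 2.

For (ii), let $v$ be cheap. If $|v|<\tau$, take $v'=v$. Otherwise, the suffixes of $v$ that start at positions $1,\dots,\tau$ are $\tau$ distinct cheap words. By (i), there are $i<j\le\tau$ such that the suffix starting at $j$ is a prefix of the suffix starting at $i$. The latter has period $j-i$, and we take it as $v''$. ∎

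## B Few phrases; analysis of Algorithm 1

We use the theorem of Fine & Wilf (1965): a word of length at least $p+p'$ with periods $p$ and $p'$ also has period $\gcd(p,p')$.

*Proof of Lemma 1.* The word $v$ has a period $p'\le\tau$, which is also a period of $x$. Thus $p\le p'$ and $p+p'\le L$. By Fine–Wilf and the minimality of $p$, we get that $p$ divides $p'$. Hence $p$ is a period of $v$, which gives the stated form.

Let $v\sigma$ be a long phrase. Then $|v|\ge L+p$, so $a\ge1$. Suppose that $u\sigma$ is a prefix of $\xi_x$. Then $v\sigma$ has period $p$. Each of its suffixes of length at most $L$ also occurs $p$ positions earlier, inside $v$. Hence $v\sigma$ is known, a contradiction. ∎

**Lemma 4.** *If $\tau=\kappa T$, then* PARSE$(y,\tau)$ *returns*
$$z\le\frac{4\,c(y)}{\log T}+1$$
*phrases. It runs in $O(n\log n)+\tau^{O(1)}$ time.*

*Proof.* We construct a set $X\subseteq[n]$ such that every interval avoiding $X$ spells a known word. Phrases are disjoint and not known, so each contains a position of $X$. Hence $z\le|X|$.

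**Step 1: cutting into cheap words.** Repeatedly remove from $y$ its shortest prefix that is not cheap, until the rest is cheap. Let $X_1$ consist of the last positions of the removed pieces, and put $z^*:=|X_1|$. By (1), $z^*\le c(y)/\log T$. Every interval that avoids $X_1$ spells a cheap word.

**Step 2: cheap words that the dictionary misses.** Let $X_2$ consist of the last positions of all occurrences of cheap words that have length in $[L]$ and are not in $\mathcal D$. We claim that $|X_2|\le z^*$. Assume that $X_2$ is nonempty, so that $|\mathcal D|=M$.

By Lemma 3(i), at most $L\tau$ cheap words have length in $[L]$. Thus at least $M-L\tau=L^3\tau$ words of $\mathcal D$ are not cheap. Every occurrence of such a word meets $X_1$, and each position lies in at most $L^2$ intervals of length at most $L$. So some word of $\mathcal D$ occurs at most
$$\frac{z^*L^2}{L^3\tau}=\frac{z^*}{L\tau}$$
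times. By the choice of $\mathcal D$, the same bound holds for every word of length in $[L]$ outside $\mathcal D$. Summing over the at most $L\tau$ cheap words proves the claim.

**Step 3: removing the non-periodic beginnings.** The complement of $X_1\cup X_2$ has at most $2z^*+1$ maximal intervals. Each spells a cheap word whose nonempty substrings of length at most $L$ all lie in $\mathcal D$. Write this word as $v'v''$, as in Lemma 3(ii). Both $v'$ and $v''$ are known. If $v'$ is nonempty, put its last position in $X_3$.

The set $X:=X_1\cup X_2\cup X_3$ has the required property, and $|X|\le4z^*+1$.

**Running time.** Build the suffix tree of $y$, with occurrence counts, in $O(n\log n)$ time. In the order of Line 2, every word comes after its nonempty proper substrings. Hence $\mathcal D$ is closed under nonempty substrings, and a best-first search of the tree returns it as a trie in $O((n+M)\log n)$ time.

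A nonempty word of length at most $L$ is known exactly when it is in the trie. By Lemma 1, a longer known word is a prefix of $x\xi_x\xi_x\cdots$ for some $x\in\mathcal D$ of length $L$ and least period at most $\tau$. For each such $x$, either all these prefixes are known, or one of length at most $L+\tau$ is not. We find the shortest such prefix, if any, in $\tau^{O(1)}$ time. Line 4 then takes $O(\log n)$ time per letter. Finally, $M\log n\le M^2+\log^2n$. ∎

## C Few scales for an auto-regression

For a sequence $f$ on $\{0,1,2,\dots\}$, let $(Sf)(a):=f(a+1)$. Recall that $R=(k+1)\lceil\log(16k^2)\rceil$.

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_k\in\mathbb C$. There is a nonempty set $H^*$ of at most $R$ positive integers with the following property. Suppose that $f\ge0$ satisfies $\prod_i(S-\lambda_i)f=0$, has a finite sum $\mu$, and obeys $f(a)\le\kappa\mu/(a+1)$ for all $a\ge0$. Then, for every $a\ge1$,*
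$$f(a)\le80\,\kappa\mu\,\Phi(a),\qquad\text{where }\ \Phi(a):=\max_{h\in H^*}2^{-h-4a/2^h}.$$

*Proof.* Suppose that $|\lambda_j|\ge1$. The sequence $\prod_{i\ne j}(S-\lambda_i)f$ is summable and geometric with ratio $\lambda_j$, so it is zero. We may therefore delete all such roots. For the remaining roots put $\rho_i:=1-|\lambda_i|\in(0,1]$, and add $\rho_0:=1$. Define
$$H^*:=\{h\in\mathbb Z:\ 2\le\rho_i2^h<32k^2\text{ for some }i\ge0\}.$$
This set consists of at most $R$ positive integers and does not depend on $f$. Fix $a\ge1$.

**Case (i): $1\le a\rho_i<4k^2$ for some $i\ge0$.** The integer $h$ with $2a\le2^h<4a$ is in $H^*$. Hence $\Phi(a)\ge1/(16a)$, and $f(a)\le16\kappa\mu\Phi(a)$.

**Case (ii): every index is slow, meaning $a\rho_i<1$, or fast, meaning $a\rho_i\ge4k^2$.** Index 0 is fast, so $a\ge4k^2$. Let $\rho_F$ be the smallest fast $\rho_i$. Let $\rho_S$ be the largest slow $\rho_i$, or $0$ if there is none. Put
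$$b:=\Big\lfloor\frac a{2k}\Big\rfloor\ge\frac a{4k},\qquad\eta:=e^{-a\rho_F/(4k)}\le e^{-k}\le\frac1k.$$
Every fast root satisfies $|\lambda_i|^b\le\eta$. We remove these roots by defining
$$g:=\prod_{i\ge1\text{ fast}}(S^b-\lambda_i^b)\,f.$$
This operator is a monic polynomial in $S^b$ of some degree $m\le k$. The absolute values of its other coefficients sum to at most $(1+\eta)^k-1\le2k\eta\le2$. Thus $\|g\|_1\le3\mu$. Evaluating $g$ at $a-mb\ge a/2$, and using the assumed bound on $f$, gives
$$f(a)\le\|g\|_\infty+2k\eta\cdot\frac{2\kappa\mu}a.\tag{2}$$

Next we bound $\|g\|_\infty$ by a standard Hardy space argument. Since $S-\lambda_i$ divides $S^b-\lambda_i^b$, we have $\prod_{i\text{ slow}}(S-\lambda_i)g=0$. Consider the Blaschke product
$$\prod_{i\text{ slow}}\frac{\zeta-\lambda_i}{1-\bar\lambda_i\zeta}=\sum_{j\ge0}\psi_j\zeta^j.$$
The reciprocal of its denominator has absolutely summable coefficients. Hence $\sum_j\psi_jg(t+j)=0$ for every $t\ge0$. The product has modulus 1 on the unit circle, so $\sum_j|\psi_j|^2=1$. By Cauchy–Schwarz,
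$$|\psi_0|^2|g(t)|^2\le(1-|\psi_0|^2)\big(\|g\|_2^2-|g(t)|^2\big),$$
that is, $|g(t)|^2\le(1-|\psi_0|^2)\|g\|_2^2$. Moreover,
$$1-|\psi_0|^2=1-\prod_{i\text{ slow}}(1-\rho_i)^2\le\kappa\rho_S,\qquad\|g\|_2^2\le\|g\|_\infty\|g\|_1.$$
Therefore $\|g\|_\infty\le3\kappa\rho_S\mu$, and (2) becomes
$$f(a)\le\kappa\mu\,\big(3\rho_S+4k\eta/a\big).\tag{3}$$

If $\rho_S>0$, take $h\in H^*$ with $2\le\rho_S2^h<4$. Then $4a/2^h<2$, so $\Phi(a)\ge\rho_S/16$.

Now take $h\in H^*$ with $16k\le\rho_F2^h<32k$. Then $2^{-4a/2^h}\ge\eta$ and $2^{-h}\ge\rho_F/(32k)\ge k/(8a)$, so $\Phi(a)\ge k\eta/(8a)$.

Substituting both bounds in (3) gives $f(a)\le(48+32)\kappa\mu\Phi(a)$. ∎

## D Analysis of Algorithm 2; proof of Theorem 1

If Line 2 returns, then the loss is 0 and there are at most $L+\tau$ states. Assume that it does not. Then $y$ is not known, so $z\ge1$. By Lemma 3(ii), $y$ is not cheap, so $c(y)\ge\log T$. Lemma 4 now gives
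$$z+1\le\frac{6\,c(y)}{\log T}.\tag{4}$$

**Loss of the returned model.** Let $\theta_b$ be the type of $w_b$. If $w_b$ is long, let $x_b$ be its head and $a_b$ its exponent. Since $-\log(1-s)\le2s$ on $[0,1/2]$, for all $h,a\ge1$ we have
$$-\log\big(2^{-h}(1-2^{-h})^{a-1}\big)\le\chi(h,a)\le h+4a/2^h.\tag{5}$$
Consider the hidden path that emits $w_1,\dots,w_z$ in $z$ rounds, uses the best $h$ for each long phrase, and then emits $r$. Its contribution to $\hat P(y)$ gives
$$\ell(y,\hat P)\le z+1+\sum_{b=1}^z\log\frac1{\hat f(\theta_b)}+\sum_{b\text{ long}}\Big(\log R+\min_{h\in H_{x_b}}\chi(h,a_b)\Big).\tag{6}$$

**Cost of the types.** Using $G$ from Lemma 2, assign a mass to each type that occurs:
$$\mu(v,\sigma):=G(v\sigma),\qquad\mu(x,u,\sigma):=\sum_{a\ge0}G(x\xi_x^au\sigma).$$
These masses are positive by (1).

The distinct short phrases form a prefix-free set, because every proper prefix of a phrase is known. The words $x\xi_x^au\sigma$, over all long types and all $a\ge0$, are distinct and also form a prefix-free set. Indeed, words with different heads differ within their first $L$ letters. By Lemma 1, each word with head $x$ agrees with $x\xi_x\xi_x\cdots$ in all its letters except the last.

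By Lemma 2, the total mass is therefore at most $2\kappa$. The empirical distribution maximizes the likelihood of $\theta_1,\dots,\theta_z$, so
$$\sum_{b=1}^z\log\frac1{\hat f(\theta_b)}\le\sum_{b=1}^z\log\frac{2\kappa}{\mu(\theta_b)}.\tag{7}$$
For a short phrase, $\bar P\le G$ gives
$$\log\frac1{\mu(\theta_b)}\le c(w_b).\tag{8}$$

**Cost of the exponents.** Fix a long type $(x,u,\sigma)$, and put $f(a):=G(x\xi_x^au\sigma)$. By Cayley–Hamilton, $f$ is annihilated by $\prod_i(S-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $A_{\xi_x}$.

For $0\le a'\le a$, the word $x\xi_x^{a'}u\sigma$ is a suffix of $x\xi_x^au\sigma$. By Lemma 2 and (1),
$$f(a)\le\kappa\bar P(x\xi_x^au\sigma)\le\kappa\bar P(x\xi_x^{a'}u\sigma)\le\kappa f(a').$$
Averaging over $a'$ gives $f(a)\le\kappa\mu(x,u,\sigma)/(a+1)$. This is an analogue of the hitting time bound of Norris et al. (2015).

Lemma 5 thus applies, with a set $H_x^*$ that depends on $x$ but not on $u$ or $\sigma$. Combining it with (5) and $2^{-c(w_b)}\le G(w_b)$, every long phrase satisfies
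$$\log\frac1{\mu(\theta_b)}+\min_{h\in H^*_{x_b}}\chi(h,a_b)\le c(w_b)+\log(80\kappa).\tag{9}$$

Observe that
$$\chi(h+1,a)-\chi(h,a)=1-2^{\lceil\log a\rceil-h}.\tag{10}$$
Since all exponents are at most $n$, replacing each $h\in H_x^*$ by $\min\{h,\lceil\log n\rceil\}$ does not increase any cost. The resulting set is a candidate in Line 4. Hence (6) remains true with $H^*_{x_b}$ in place of $H_{x_b}$.

**Approximation factor.** Combining (6)–(9), and then using (1), (4) and the choice of $T$, we obtain
$$\begin{aligned}\ell(y,\hat P)&\le z+1+\sum_{b=1}^z\big(c(w_b)+\log(160\kappa^2R)\big)\\&\le c(y)+(z+1)\log(320\kappa^2R)\\&\le(1+\varepsilon)\,c(y)\ \le\ (1+\varepsilon)\,\ell(y,P).\end{aligned}$$

**Number of states.** Each short stem is implemented by a path. Each pair of a long stem and a value $h$ is implemented by a path with one backward edge, which repeats $\xi_x$. All states emit a fixed letter, except for the last state of a path. That state emits $\sigma$, and its transition row is the initial distribution.

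Each path has at most $2L$ states, and so does the part that emits $r$. By Lemma 1, there are at most $M\tau+1$ short stems and at most $M\tau$ long stems. The total is $O(LM\tau R)=(2k)^{O(1/\varepsilon)}$.

**Running time.** Line 2 takes linear time, by computing the least period of $y$ after deleting its first $L$ letters. Line 3 is covered by Lemma 4.

In Line 4, the cost of an exponent $a$ depends only on $\lceil\log a\rceil$. By (10), the best $h\in H_x$ is the nearest element on one of the two sides of this value. The objective is thus a sum of two boundary terms and of terms that depend on consecutive pairs in $H_x$. Dynamic programming minimizes it in $O(R\log^3n)$ time per head. Since $MR\log^3n\le(MR)^2+\log^6n$, the total time is $O(n\log n)+(2k)^{O(1/\varepsilon)}$. ∎

## E Coreset given the parsing

### E.1 Algorithm 3 and proof of Theorem 3

Like CRF, we use a bicriteria solution to bound sensitivities, following Feldman & Langberg (2011).

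Call the phrases and the nonempty remainder *pieces*. By Lemma 1, a piece either has length at most $2L$, or consists of a power $\xi_x^a$ surrounded by at most $2L$ other letters. For pieces longer than $2L$, we call $x$ the head and $a$ the exponent.

**Algorithm 3:** CORESET$(y,k,B,\varepsilon,\delta)$; see Theorem 3.

*Input:* $y\in\Sigma^n$, $k,B\ge1$, and $\varepsilon,\delta\in(0,1)$.
*Output:* a weighted multiset of substrings of $y$.

1. Call PARSE$(y,4k)$, and let $z'$ be the number of pieces. Set $q:=\lceil24B/\varepsilon\rceil$. If $z'\le q$, return $y$ with weight 1.
2. Group the pieces into consecutive blocks $Y_1,Y_2,\dots$ of $q$ pieces each, where the last block may be smaller. Let $q_j$ be the number of pieces in $Y_j$.
3. Let $a_{j,x}$ be the sum of the exponents of the pieces of $Y_j$ that are longer than $2L$ and have head $x$. Put $N_x:=\sum_ja_{j,x}$ and $W:=(2L+4)B$, and define
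$$s_j:=13W\Big(\frac{q_j}{z'}+\sum_{x:N_x>0}\frac{a_{j,x}}{N_x}\Big),\qquad s:=\sum_js_j.$$
4. Set $\lambda:=\lceil c^*k^7|\Sigma|B\varepsilon^{-2}\log(2kn/\delta)\rceil$, for a sufficiently large absolute constant $c^*$. Return $\lambda$ independent blocks, where $Y_j$ is drawn with probability $s_j/s$ and gets weight $s/(\lambda s_j)$.

*Proof of Theorem 3.* If Line 1 returns, the coreset is exact, so assume that $z'>q\ge24$. Fix $P\in\mathcal Q(k,B)$, and write $\ell(v):=\ell(v,P)$.

After any history, including the empty one, the distribution of the next state has all its entries in $[2^{-B},1]$. Every letter also has conditional probability at least $2^{-B}$. Hence
$$|\ell(uv)-\ell(u)-\ell(v)|\le B,\qquad0\le\ell(v)\le B|v|.\tag{11}$$

**Cutting into blocks.** Lemma 4 with $T=2$ gives $z'\le4\ell(y)+2$, so $\ell(y)\ge z'/8$. Put $F:=\sum_j\ell(Y_j)$. There are at most $z'/q$ cuts between blocks, so (11) yields
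$$|F-\ell(y)|\le\frac{Bz'}q\le\frac\varepsilon3\,\ell(y),\qquad F\ge\frac{z'}{12}\ge2.\tag{12}$$

**Sensitivity bound.** By (11), the sequence $\ell(\xi_x^a)+B$ is subadditive in $a$, and $\ell(\xi_x^a)-B$ is superadditive. By Fekete's lemma, the limit $r_x:=\lim_a\ell(\xi_x^a)/a\ge0$ exists, and $|\ell(\xi_x^a)-ar_x|\le B$ for all $a$.

Cut $Y_j$ into at most $3q_j$ parts, separating each power from the other letters of its piece. By (11),
$$\Big|\ell(Y_j)-\sum_xa_{j,x}r_x\Big|\le q_jW.$$
Summing over $j$ and using (12) gives $\sum_xN_xr_x\le F+z'W\le13WF$. Therefore
$$\ell(Y_j)\le q_jW+\sum_{x:N_x>0}\frac{a_{j,x}}{N_x}\cdot N_xr_x\le s_jF.$$
There are at most $M\in O(k^4)$ heads, so $s\le13W(M+1)\in O(k^5B)$.

**Sampling.** The weighted loss $\hat F$ of the sample is an average of $\lambda$ independent variables in $[0,sF]$ with mean $F$. By the Chernoff bound,
$$\Pr\big[|\hat F-F|>\varepsilon F/6\big]\le2\exp\big(-\lambda\varepsilon^2/(108s)\big).\tag{13}$$

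A query has $D:=k(k+|\Sigma|+1)$ parameters, whose logarithms lie in $[-B,0]$. Partition $[-B,0]^D$ into cells of side $\Delta:=\varepsilon/(100sn^2)$. Choose one query from each cell that contains one. Since $B/\varepsilon<z'\le n$, there are $(2kn)^{O(D)}$ representatives. By (13) and the choice of $\lambda$, with probability at least $1-\delta$ they all satisfy $|\hat F-F|\le\varepsilon F/6$.

The probability of a word $v$ is a sum of products of $2|v|$ parameters. So $\ell(v)$ varies by at most $2|v|\Delta$ within a cell. The sample has total weight at most $sn$, and thus each of $F$ and $\hat F$ varies by at most $\varepsilon/50$ within a cell. As $F\ge2$, every query satisfies $|\hat F-F|\le\varepsilon F/4$. With (12), this gives $|\hat F-\ell(y)|\le\varepsilon\ell(y)$.

**Space and time.** The trie of $\mathcal D$ takes $O(k^4)$ words. A piece is described by a trie node, a length and a last letter, so a block takes $O(q)$ words. By repeated squaring, the matrix $A_v$ of a piece $v$ is computed with $O(k+\log n)$ products of $k\times k$ matrices. The construction time follows from Lemma 4. ∎

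### E.2 Lower bound

The following claim, a counterpart of Claim 1 in CRF, explains the restriction to $\mathcal Q(k,B)$.

**Claim 1.** *Let $m\ge2$, $k=4m$ and $n=m2^m$. A data structure that approximates $\ell(y,P)$ within a finite factor, for all HMMs $P$ with at most $k$ states, needs $\Omega(2^m)$ bits for some $y\in\{0,1\}^n$.*

*Proof.* For a nonempty $U\subseteq\{0,1\}^m$, let $y_U$ be a concatenation of $2^m$ words from $U$ in which every word of $U$ appears. For each $w\in\{0,1\}^m$, there is an HMM with at most $4m$ states that emits independent blocks with support $\{0,1\}^m\setminus\{w\}$. Its state records the position in the block, the current bit, and whether the block has agreed with $w$ so far. Its loss on $y_U$ is infinite exactly when $w\in U$. Hence the data structure determines $U$, for which there are $2^{2^m}-1$ choices. ∎

## F Lower bound on the number of states; proof of Theorem 2

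A *$t$-sparse sample* in dimension $m$ is a uniformly random tuple $(i_1,\dots,i_t)$ of distinct elements of $[m]$, together with a label bit. In the *null* case the labels are independent and uniform. In the *planted* case the label is $s_{i_1}\oplus\dots\oplus s_{i_t}$, flipped independently with probability $\nu$. Here the secret $s\in\{0,1\}^m$ is uniform and common to all samples.

**Assumption 1** (sparse noisy parity). There are constants $\gamma>0$ and $\nu\in(0,1/2)$ such that the following holds for every sufficiently large constant $t$. No randomized polynomial-time algorithm, given $\lfloor m^{\gamma t}\rfloor$ samples, distinguishes the two cases with error probability at most $1/3$ for all large powers of two $m$.

Assumptions of this form go back to Feige (2002) and Alekhnovich (2003). Known polynomial-time algorithms need about $m^{t/2}$ samples, and Kothari et al. (2017) prove corresponding sum-of-squares lower bounds. See Bangachev et al. (2024) for further discussion.

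*Proof of Theorem 2.* Let $\vartheta>0$ be one minus the binary entropy of $\nu$, and put $c_0:=\gamma\vartheta/100$. Suppose that the algorithm exists for some sufficiently small $\varepsilon$. Put $t:=\lfloor\vartheta/(2\varepsilon)\rfloor-1\ge\vartheta/(4\varepsilon)$. For large $m=2^d$, let
$$N:=\lfloor m^{\gamma t/2}\rfloor,\qquad n:=N(t+1)d,\qquad k:=m^3,\qquad K:=\lfloor k^{c_0/\varepsilon}\rfloor\le m^{0.12\gamma t}.$$

For $0\le j\le d$, define a distribution $\mathcal Y_j$ on $\{0,1\}^n$ as follows. Draw $j$ independent secrets, and concatenate $N$ blocks that are independent given the secrets. A block consists of $t$ independent uniform indices in $[m]$, written with $d$ bits each, followed by $d$ label bits. If the indices are distinct, then the first $j$ labels are their noisy parities under the $j$ secrets. All other labels are uniform. Thus $\mathcal Y_0$ is the uniform distribution.

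Consider the test that runs the algorithm on $(y,k)$ and evaluates the returned HMM by the forward algorithm. It accepts if this HMM has at most $K$ states and loss at most $n-\vartheta Nd/3$.

**The test accepts $\mathcal Y_d$.** Given the $d$ secrets, consider the HMM whose state records three things: the position in the block, the bits of the current index so far, and the $d$ parities of the completed indices. It draws index bits uniformly, and emits each parity with noise $\nu$. It has at most $(t+1)dm^2\le k$ states.

A block has a repeated index with probability at most $t^2/m$. Its expected loss is therefore $(t+1-\vartheta+o(1))d$. By Hoeffding's inequality, with probability $1-o(1)$,
$$\mathrm{OPT}_k(y)\le n-(\vartheta-o(1))Nd.$$
Since $\varepsilon n\le\vartheta Nd/2$, the test accepts with probability at least $2/3-o(1)$.

**The test rejects $\mathcal Y_0$.** Take any $K$-state binary HMM, and round each of its $K^2+3K$ parameters up to a multiple of $1/(nK)$. The weight of each string does not decrease. Every rounded distribution has total mass at most $1+1/n$, so the strings of length $n$ have total weight at most $(1+1/n)^{2n}\le e^2$.

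Taking a union over the rounded parameter vectors, the fraction of strings on which some such HMM has loss at most $n-\vartheta Nd/3$ is at most
$$e^2(nK+1)^{K^2+3K}\,2^{-\vartheta Nd/3}.$$
This is $o(1)$, because $K^2\log(nK)=o(N)$.

**Distinguishing the samples.** Given $N$ challenge samples, choose $j\in[d]$ uniformly and build a string as follows. For each block, draw $t$ uniform indices. If two of them coincide, keep them and use uniform labels. Otherwise, replace them by the indices of a fresh challenge sample, and use its label as the $j$th label. Generate the first $j-1$ labels from secrets of our own, and the labels after the $j$th uniformly.

The string has distribution $\mathcal Y_j$ in the planted case and $\mathcal Y_{j-1}$ in the null case. Averaging over $j$, the acceptance probability in the planted case exceeds that in the null case by at least $(2/3-o(1))/d\ge1/(2d)$.

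Repeat this experiment on $d^3$ disjoint batches of $N$ samples. In each batch, add to the challenge labels their parities under a fresh uniform vector. In the planted case this makes the secrets of the batches independent and uniform, and in the null case it leaves the distribution unchanged. Compare the acceptance frequency with that of $d^3$ simulated null batches. By Hoeffding's inequality, a threshold of $1/(4d)$ on the difference identifies the case with error probability $o(1)$.

The procedure takes polynomial time and uses $d^3N\le m^{\gamma t}$ samples, which contradicts Assumption 1. ∎
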